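# A Short Proof of the Greedy Theorems for Universal Matroid Base Problems with at Most One (−,+)-Sign Change

Claude

*Autonomous unpublished manuscript*

**Abstract** A universal objective function evaluates a matroid base by a weighted sum of its sorted costs. Turner, Ehrgott and Hamacher showed that the greedy algorithm minimizes such a function if the weights are all non-negative or all non-positive. They also showed that a matroid without loops is uniform if and only if a combination of two greedy runs solves all problems with a single (−,+)-sign change. In case of equal costs, the two runs have to break ties consistently.

In this note, we derive both results directly from the matroid axioms. One counting argument gives all optimality statements, and the converse follows by splitting a circuit into two parts. For matroids without loops and of rank at least two, the proof also shows that any one weight vector with a single (−,+)-sign change suffices to characterize uniformity.

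**Keywords** Matroids · Universal objective function · Greedy algorithm · Uniform matroids · Circuits

**Mathematics Subject Classification** 05B35 · 90C27

## 1 Introduction

By the work of Rado [7], Gale [4] and Edmonds [2], the greedy algorithm solves the problem

$$\min_{B\in\mathcal B}\ \sum_{e\in B}c(e)$$

over the bases of a matroid. Gale's theorem says more: the sorted costs of a greedy base are optimal in every component (see Oxley [6] or, for a recent account, Ando and Yokoi [1]).

Turner, Ehrgott and Hamacher [8] applied this fact to weighted sums of the sorted costs. They proved that the greedy algorithm is correct for weights of one sign [8, Theorem 1], extending a spanning tree result which they attribute to Fernández et al. [3]. Their main structural result is a characterization of uniform matroids, among matroids without loops, by weights with one (−,+)-sign change [8, Theorems 2 and 3, Corollary 1].

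The goal of this note is a simpler proof of the characterization which yields the result for weights of one sign at the same time. We know of no earlier proof of the characterization other than that of [8]. There, Gale's theorem is quoted and applied to two greedy bases, and a further comparison between these bases determines the sorted order of the combined solution. For the converse, a dependent set of full size is built by an extension argument. We avoid the sorting by counting the elements above or below a threshold, and we avoid the extension by using a circuit as it is.

The way in which we apply the augmentation axiom is classical and comes from the textbook proof of Gale's theorem. The combination of two greedy runs, and the idea of choosing costs that force it into a dependent set, are due to [8].

Sections 2 and 3 describe the problem and the algorithms. Section 4 contains the counting argument and Section 5 the characterization. Section 6 compares the proofs. The elementary matroid notions we use are collected in the appendix.

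## 2 Universal Matroid Bases

Throughout, $M=(E,\mathcal I)$ is a matroid of rank $r$ with collection of bases $\mathcal B$ and costs $c\colon E\to\mathbb R$. The $i$th largest cost in a base $B$, counted with multiplicity, is denoted by $c_{(i)}(B)$.

**Definition 1** ([8]) For $\lambda\in\mathbb R^r$, the *universal minimum matroid base problem (Univ-MMBP)* is

$$\min_{B\in\mathcal B}\ f_\lambda(B):=\sum_{i=1}^r\lambda_i\,c_{(i)}(B).$$

Objectives of this kind go back to the ordered weighted averages of Yager [9] and the ordered median functions of Nickel and Puerto [5].

**Definition 2** Let $0\le k\le r$. A weight vector $\lambda$ is *of type $k$* if

$$\lambda_i\le 0\ \text{ for } i\le k\qquad\text{and}\qquad\lambda_i\ge 0\ \text{ for } i>k.$$

It has *minus-plus form* if, in addition, it has a negative and a positive entry.

Types $0$ and $r$ are the non-negative and the non-positive vectors, and minus-plus form implies $1\le k\le r-1$. If zero weights allow several values of $k$, any of them may be used.

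## 3 The Greedy Algorithm

We call an element $e$ *admissible* for an independent set $I$ if $e\notin I$ and $I\cup\{e\}\in\mathcal I$. In these terms, the augmentation axiom reads:

> **(A)** If $I,J\in\mathcal I$ and $|I|<|J|$, then $J$ contains an element that is admissible for $I$.

**Algorithm 1** (Greedy algorithm) Start with $I=\emptyset$. In each of $r$ steps, add to $I$ an admissible element of smallest cost (*min version*) or of largest cost (*max version*).

The second algorithm is that of [8], with each greedy run stopped once the required elements have been found.

**Algorithm 2** (Combined greedy algorithm for weights of type $k$)

1. Let $H$ be the set chosen in the first $k$ steps of the max version.
2. Let $L$ be the set chosen in the first $r-k$ steps of the min version, started afresh.
3. Return $H\cup L$.

Ties are broken arbitrarily unless stated otherwise. We say that they are broken *consistently* if $E$ is listed once in order of non-decreasing cost, and the min version always takes the first admissible element of this list while the max version takes the last. This is automatic for pairwise different costs.

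## 4 Universal Weights with at Most One (−,+)-Sign Change

The following theorem holds in every matroid and for every way of breaking ties.

**Theorem 1** *Let*

- *a weight vector $\lambda$ of type $k$, where $0\le k\le r$, and*
- *sets $H$ and $L$ found by Algorithm 2*

*be given. Then every base $B^*$ containing $H\cup L$ is optimal for Univ-MMBP.*

*Proof* Let $B=\{b_1,\dots,b_r\}$ be any base, with $c(b_1)\ge\dots\ge c(b_r)$.

Let $i\le k$. Before each of its first $i$ steps, the max version holds fewer than $i$ elements. By (A), one of $b_1,\dots,b_i$ is then admissible, so the element chosen costs at least $c(b_i)$. Thus $B^*\supseteq H$ has $i$ elements of cost at least $c(b_i)$, which means $c_{(i)}(B^*)\ge c(b_i)$.

Let $i>k$. In the same way, one of $b_i,\dots,b_r$ is admissible in each of the first $r-i+1\le r-k$ steps of the min version. Thus $B^*\supseteq L$ has $r-i+1$ elements of cost at most $c(b_i)$, which means $c_{(i)}(B^*)\le c(b_i)$.

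In both cases $\lambda_i\,c_{(i)}(B^*)\le\lambda_i\,c(b_i)$. Summing over $i$ gives $f_\lambda(B^*)\le f_\lambda(B)$. ∎

For $k=0$ or $k=r$, the set $H\cup L$ is the base produced by a complete run of Algorithm 1. This gives Theorem 1 of [8].

**Corollary 1** *In every matroid, Univ-MMBP is solved by the min version of Algorithm 1 if all weights are non-negative, and by the max version if all weights are non-positive.*

## 5 Uniform Matroids

After Theorem 1, it only remains to decide when $H\cup L$ is contained in a base.

**Theorem 2** *Let $\lambda$ be a weight vector of type $k$, where $1\le k\le r-1$.*

(a) *If $M$ is uniform, then, for all costs, every $r$-element set containing $H\cup L$ is an optimal base. If ties are broken consistently, $H\cup L$ itself is an optimal base.*

(b) *If $M$ has no loops and is not uniform, there are pairwise different costs for which $H\cup L$ is dependent.*

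*Proof* (a) Every $r$-element set is a base, so Theorem 1 applies. If ties are broken consistently, $L$ consists of the first $r-k$ and $H$ of the last $k$ elements of the list. Since $|E|\ge r$, their union has $r$ elements.

(b) As $M$ is not uniform, it has a circuit $C$ with $|C|\le r$, and $|C|\ge2$ as there are no loops. Split $C$ into non-empty parts $P$ and $N$ with $|P|\le k$ and $|N|\le r-k$, for instance with $|P|=\min\{k,|C|-1\}$. Choose pairwise different costs such that the elements of $P$ are the most expensive in $E$ and those of $N$ the cheapest. Being proper subsets of a circuit, $P$ and $N$ are independent. Hence the max version begins by choosing all of $P$, and the min version begins by choosing all of $N$. Therefore $C\subseteq H\cup L$. ∎

Parts (a) and (b) imply Theorems 2 and 3 of [8], respectively, and hence the characterization.

**Corollary 2** *A matroid without loops is uniform if and only if Algorithm 2, with consistent tie-breaking, returns an optimal base for all costs and all weight vectors of minus-plus form. If $r\ge2$, the equivalence also holds with any one fixed weight vector of minus-plus form.*

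*Proof* For $r\ge2$, apply Theorem 2. For $r\le1$, there is no vector of minus-plus form and every matroid without loops is uniform. ∎

The provision on ties is not stated in [8, Theorem 2], but some such provision is needed there as well.

**Example 1** Take the uniform matroid of rank 2 on three elements of equal cost, and let $\lambda=(-1,1)$. Both versions of Algorithm 1 may start with the same element, in which case $H\cup L$ is a singleton and not a base. Theorem 2(a) offers two remedies: break ties consistently, or fill up $H\cup L$ arbitrarily.

## 6 Conclusions and Further Remarks

We obtained Theorems 1–3 and Corollary 1 of [8] from the axioms alone, without quoting any theorem on the greedy algorithm. The simplification has three sources.

- **Counting replaces sorting.** The proof of Theorem 1 never identifies the element in position $i$ of $B^*$. It therefore needs neither the monotonicity of the greedy choices nor a comparison between the two runs.
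- **One argument covers all optimality statements.** Non-negative, non-positive and minus-plus weights differ only in the value of $k$. Uniformity is used only to obtain a base containing $H\cup L$.
- **The converse uses just a circuit.** No independent set has to be extended, and the argument works for every $k$ with $1\le k\le r-1$. The proof in [8] uses the particular vector $(-1,\dots,-1,1)$.

For Corollary 1 taken alone, our argument is a direct form of the classical one, and the gain is small. The main gain lies in the characterization of uniform matroids. The further results of [8] on minors, multiple sign changes, matchings and paths are not treated here.

## References

1. Ando, S., Yokoi, Y.: Ranking and rank aggregation with matroid prefix constraints. arXiv:2607.07153 (2026)
2. Edmonds, J.: Matroids and the greedy algorithm. Mathematical Programming **1**, 127–136 (1971)
3. Fernández, E., Puerto, J., Rodríguez-Chía, A.M.: On discrete optimization with ordering (2008). Unpublished manuscript, as cited in [8]
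4. Gale, D.: Optimal assignments in an ordered set: An application of matroid theory. Journal of Combinatorial Theory **4**, 176–180 (1968)
5. Nickel, S., Puerto, J.: Location Theory: A Unified Approach. Springer, Berlin (2005)
6. Oxley, J.G.: Matroid Theory. Oxford University Press, Oxford (1992)
7. Rado, R.: Note on independence functions. Proceedings of the London Mathematical Society (3) **7**, 300–320 (1957)
8. Turner, L., Ehrgott, M., Hamacher, H.W.: On the generality of the greedy algorithm for solving matroid base problems. WIMA Report 147, University of Kaiserslautern (2013). Statement numbers refer to this preprint
9. Yager, R.R.: On ordered weighted averaging aggregation operators in multicriteria decisionmaking. IEEE Transactions on Systems, Man and Cybernetics **18**(1), 183–190 (1988)

## Appendix

We follow the terminology of Oxley [6]. A *matroid* consists of a finite set $E$ and a non-empty family $\mathcal I$ of subsets of $E$, the *independent sets*, which is closed under taking subsets and satisfies (A). All other subsets of $E$ are *dependent*.

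A *base* is a maximal independent set. By (A), all bases have the same size $r$, the *rank*, and every smaller independent set has an admissible element. In particular, Algorithm 1 is well defined and returns a base.

A *circuit* is a minimal dependent set, and a *loop* is an element that forms a circuit by itself. A matroid is *uniform* if all sets of at most $r$ elements are independent. Since every dependent set contains a circuit, a non-uniform matroid has a circuit of at most $r$ elements.
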